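\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\w}{\mathbf{w}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ttau}{\tilde{\tau}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\title{A short proof of low-rank and accelerated learning\\ in random linear RNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a linear recurrent neural network (RNN) learns a single input-output pair, its weights first change by a matrix that is close to rank one, and random initial weights speed up the process. Schuessler, Mastrogiuseppe, Dubreuil, Ostojic and Barak quantified both effects to third order in learning time. Their derivation proceeds order by order and rests on an enumeration of Gaussian pairings. Here, the same formulas receive a short proof. After a change of clock, the weight change is an integral of outer products, whose mean part and covariance part give the two leading singular values. The random-matrix constants follow from deleting one neuron. The proof also controls the remainders uniformly in the network size, and it turns the predicted learning speed and weight norm into one-sided bounds for the whole of training.
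\end{abstract}

\section{Introduction}

Random matrices with an added low-rank part are a common model for the connectivity of neural circuits \cite{mo}. Schuessler et al.\ \cite{source} observed that gradient descent produces such connectivity without being told to. In the decomposition
\begin{equation}
W=W_0+\Delta W
\end{equation}
of the trained weights, the learned part $\Delta W$ has few large singular values, and a stronger random part $W_0$ shortens training. They explained this in a linear network by computing $\Delta W$, its singular values and the readout to third order in learning time. That expansion is their main mathematical result. It is not labeled as a theorem in \cite{source}; Theorem~\ref{thm} below collects their Eqs.~(8)--(15) and the shuffling formula of their supplement.

Here, I prove it from two observations. The first is that the target sets only the speed at which $W$ moves along a fixed path. The velocity along this path is an outer product of two vectors, so $\Delta W$ splits into a product of means and a covariance. To the required order, this split is already the singular value decomposition. The second is that the incoming and outgoing weights of one neuron act on the rest of the network as fresh random readout and input vectors. Each random-matrix constant therefore solves one scalar linear equation.

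Finally, the same identities show that the acceleration lasts beyond the range of the expansion. The results are stated in the main text and proved in the supplementary sections. No statement from \cite{source} is used in the proofs.

\section{Training a linear RNN on a single target}

\paragraph{Model and task}
The network has $N$ neurons, recurrent weights $W$, an input vector $\m$ and a readout vector $\w$. Under constant input, its suitably scaled state obeys $\dot\x=-\x+W\x+\m$. As in \cite{source}, the output is read at the fixed point. With
\begin{equation}
R=(I-W)^{-1},\qquad \x=R\m,\qquad \y=R^T\w ,
\end{equation}
the output is $z=\w^TR\m$. The loss for a target $\hat z$ is $L=(\hat z-z)^2/2$. I take $\hat z>0$; a negative target is handled by changing the sign of $\w$.

\paragraph{Training and initialization}
Only $W$ is trained. It follows the gradient flow
\begin{equation}\label{flow}
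\frac{\dd W}{\dd\tau}=-\frac{\dd L}{\dd W}=(\hat z-z)\,\y\x^T,\qquad W(0)=W_0 .
\end{equation}
The entries of $W_0$ have law $\mathcal N(0,g^2/N)$ with $0\le g<1$, those of $\m$ and $\w$ have law $\mathcal N(0,1/N)$, and all are independent. Throughout,
\begin{equation}
B=(I-W_0)^{-1},\qquad \beta=\frac1{1-g^2},\qquad \ttau=\beta^2\tau .
\end{equation}

\paragraph{Large networks}
The symbol $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|$ is the operator norm. ``With high probability'' means with probability tending to one as $N\to\infty$. The relation $X\simeq Y$ means that $\sqrt N\,|X-Y|$ is bounded in probability. For functions of a time variable $t$, the statement $X=Y+\OO(t^k)$ means that, with high probability, both sides are defined on $[0,t_0]$ and
\begin{equation}
|X(t)-Y(t)|\le Ct^k+\varepsilon_N\qquad\text{for all }t\in[0,t_0].
\end{equation}
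Here $C,t_0>0$ depend only on $g$ and $\hat z$, and $\varepsilon_N\simeq0$ does not depend on $t$. This makes precise the convention of \cite{source}, in which formulas hold for $N\to\infty$ with fluctuations of order $1/\sqrt N$.

\section{Analytical results}

Two special cases show what the general formulas say. Both follow from Theorem~\ref{thm}.

\paragraph{Learning without initial connectivity}
For $g=0$, the weights keep the form
\begin{equation}\label{ranktwo}
\Delta W=\begin{bmatrix}\w&\m\end{bmatrix}A(\tau)\begin{bmatrix}\w&\m\end{bmatrix}^T
\end{equation}
with a $2\times2$ matrix $A$, so their rank never exceeds two. Up to $\OO(\tau^4)$,
\begin{equation}\label{A}
A_{11}=A_{22}=\frac{\hat z^2}2(\tau^2-\tau^3),\qquad
A_{12}=\hat z\Big[\tau-\frac{\tau^2}2+(1+2\hat z^2)\frac{\tau^3}6\Big],\qquad
A_{21}=\frac{\hat z^3\tau^3}3 .
\end{equation}

\paragraph{Acceleration by initial connectivity}
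For general $g$, the linear terms are
\begin{equation}
\Delta W=\tau\hat z\,B^T\w\m^TB^T+\OO(\tau^2),\qquad
|\Delta W|=\hat z\beta\tau+\OO(\tau^2),\qquad
z=\hat z\beta^2\tau+\OO(\tau^2).
\end{equation}
Extrapolating them to $z=\hat z$ gives the first-order predictions of \cite{source}: a learning time $1/\beta^2$ and a final norm $\hat z/\beta$. The gain $\beta^2$ depends on the correlation between $\Delta W$ and $W_0$. If $W_0$ is shuffled, the linear term of the readout drops to $\hat z\tau$. At time $1/\beta^2$ this predicts the loss $\frac12\hat z^2(1-\beta^{-2})^2=\frac12\hat z^2g^4(2-g^2)^2$.

\paragraph{Terms up to third order}
Let $s_1\ge s_2\ge\dots$ be the singular values of $\Delta W$.

\begin{theorem}[Schuessler et al.\ \cite{source}]\label{thm}
For $0\le g<1$ and $\hat z>0$, the solution of \eqref{flow} has the following properties.

\smallskip\noindent
\textup{(a)} The readout is
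\[
z=\hat z\Big[\ttau-\frac{\ttau^2}2+(1+8\hat z^2\beta)\frac{\ttau^3}6\Big]+\OO(\tau^4).
\]
\textup{(b)} The singular values satisfy $(\sum_{j\ge3}s_j^2)^{1/2}=\OO(\tau^4)$ and
\[
s_1=\frac{\hat z}\beta\Big[\ttau-\frac{\ttau^2}2+\Big(1+\frac72\hat z^2\beta\Big)\frac{\ttau^3}6\Big]+\OO(\tau^4),
\qquad
s_2=\frac{\hat z^3\ttau^3}{12}+\OO(\tau^4).
\]
\textup{(c)} With $a=\hat z\beta^{-2}(\ttau-\ttau^2/2+\ttau^3/6)$,
\begin{align*}
\Delta W=B^T\Big[&a\,\w\m^T+\frac{\beta a^2}2\big(\w\w^TB+B\m\m^T\big)\\
&+\frac{\beta^2a^3}6\big(2B\m\w^TB+\w\m^TB^TB+BB^T\w\m^T\big)\Big]B^T+\OO(\tau^4).
\end{align*}
For $g=0$, the form \eqref{ranktwo} is exact for every $N$, for as long as the flow exists.

\smallskip\noindent
\textup{(d)} If $W_0^s$ is a copy of $W_0$ independent of $(W_0,\m,\w)$, the readout of the network $W_0^s+\Delta W$ is
\[
z^s=\frac{\hat z}{\beta^2}\Big[\ttau-\frac{\ttau^2}2+\Big(1+2\hat z^2\Big(1+\frac3\beta\Big)\Big)\frac{\ttau^3}6\Big]+\OO(\tau^4).
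\]
\end{theorem}

Thus $\Delta W$ has rank one through second order and rank two through third order. Part (d) models shuffling by an independent copy, as the calculation in \cite{source} does. Section~\ref{shuffle} also covers an actual permutation of the entries.

\section{Beyond short learning times}

An expansion at $\tau=0$ does not by itself say that learning converges. The identities behind Theorem~\ref{thm} do, and they show that the first-order predictions are bounds.

\begin{proposition}\label{prop}
There is a random number $\nu\simeq\beta$ such that, with high probability, the flow \eqref{flow} exists for all $\tau\ge0$ and satisfies
\[
0<\hat z-z(\tau)\le(\hat z-z(0))\,e^{-\nu^2\tau},\qquad
|\Delta W(\tau)|\le\frac{\hat z-z(0)}{\nu}.
\]
\end{proposition}

Since $z(0)\simeq0$, the error of a large network decays at least at rate $\beta^2$, and its weights move by at most $\hat z/\beta$. The proposition is not needed for Theorem~\ref{thm}.

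\section{Discussion}

\paragraph{Summary of the simplification}
The derivation in \cite{source} computes one Taylor coefficient of $W$ at a time and refactors each partial sum so that the matrix inversion lemma applies. It then extracts the singular values from a $2\times2$ eigenvalue problem. In the present proof, the readout comes from the scalar identities \eqref{scalars}, and both singular values come from the single formula \eqref{meancov}. The factor $1/12$ in $s_2$ is the variance of the uniform distribution on $[0,1]$.

The other half of the original derivation evaluates traces, above all $\Tr[(BB^T)^2]/N\to\beta^4$. It expands $B$ in powers of $W_0$, counts pairings by induction and sums a fourfold series over four regions. Here this trace is the solution of $\gamma=\beta^3+g^2\gamma$. Apart from elementary probability and linear algebra, the proof of Theorem~\ref{thm} uses only Gordon's comparison inequality \cite{gordon,toh}. Its sole purpose is to show that $\|B\|$ stays bounded, a point not addressed in \cite{source}. None of the coefficients comes from it.

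\paragraph{Origin of the tools}
Using the integrated error as a clock is a standard device in work on implicit regularization \cite{gunasekar}. Deleting a row and a column is the Schur complement, or cavity, method of random matrix theory \cite{bs}. Its closest use in network theory is the two-site cavity calculation of the dimension of activity by Clark, Abbott and Litwin-Kumar \cite{clark}; rotation invariance makes one site enough here. The limiting moments of $BB^T$ are also known from free probability \cite{hks} and from the covariance spectrum of linear networks \cite{hs}. Hu, Song and Wu \cite{hsw} apply Gordon's inequality to the least singular value of Gaussian matrices with general shifts. Section~\ref{norm} uses the same comparison for the identity shift.

\paragraph{Relation to other theories of learning}
Later analyses of learning in RNNs address other tasks, initializations and architectures \cite{bordelon,proca,ger,vastola}. I know of no earlier proof of Theorem~\ref{thm} other than the original one. Global convergence has been proved for related linear equilibrium models \cite{kawaguchi,dr}. In particular, Dandapanthula and Ramdas \cite{dr} use a conservation law to keep $I-W$ invertible when the input weights are trained as well. The proof of Proposition~\ref{prop} uses a different conserved quantity for the same purpose. The proposition concerns the flow \eqref{flow}, and makes no claim about the stability of the network's fixed point at late learning times.

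\section*{Broader Impact}
This paper simplifies the proof of a theoretical result. It involves no data and proposes no training method.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\section*{\LARGE Supplementary information}

\section{Expansion along the learning path}

The following facts about the initialization are proved in Section~\ref{traces}. With high probability, $\|B\|\le K:=2/(1-g)^2$. Write $\tr=\frac1N\Tr$. For every fixed product $M$ of factors $B$ and $B^T$,
\begin{equation}\label{forms}
\w^TM\w\simeq\m^TM\m\simeq\tr M,\qquad \w^TM\m\simeq0 ,
\end{equation}
and
\begin{equation}\label{values}
\tr B\simeq1,\qquad \tr(BB^T)\simeq\beta,\qquad \tr(BBB^T)\simeq\beta^2,\qquad \tr(BB^TBB^T)\simeq\beta^4 .
\end{equation}

\subsection{Readout}

Drop the scalar factor from \eqref{flow}, and let $W(\theta)$ solve
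\begin{equation}\label{path}
W'=\y\x^T,\qquad W(0)=W_0 .
\end{equation}
A prime denotes $\dd/\dd\theta$, and a subscript $0$ denotes the value at $\theta=0$.

The derivative $R'=R\y\x^TR$ is a polynomial in $R$, $R^T$ and $\w\m^T$, of norm at most $|\w||\m|\|R\|^4$. Work on the event $\|B\|\le K$, $|\w|,|\m|\le2$, which has high probability. There the solution exists and has $\|R\|\le2K$ for $0\le\theta\le1/(64K^3)$. By repeated differentiation, each derivative of $R$, $\x$ and $\y$ is bounded on this interval independently of $N$. All Taylor remainders below are therefore uniform in $N$.

From the formula for $R'$,
\begin{equation}\label{vectors}
\x'=|\x|^2R\y,\qquad \y'=|\y|^2R^T\x .
\end{equation}
With $q=\x^TR\y$, the product rule now gives
\begin{equation}\label{scalars}
\begin{gathered}
z'=|\x|^2|\y|^2,\qquad (|\x|^2)'=2q|\x|^2,\qquad (|\y|^2)'=2q|\y|^2,\\
q'=|\x|^2|R\y|^2+q^2+|\y|^2|R^T\x|^2 .
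\end{gathered}
\end{equation}
At $\theta=0$, the vectors $\x,\y,R\y,R^T\x$ equal $B\m,\,B^T\w,\,BB^T\w,\,B^TB\m$. By \eqref{forms} and \eqref{values},
\[
z_0\simeq q_0\simeq0,\qquad |\x_0|^2\simeq|\y_0|^2\simeq\beta,\qquad
|\x_0'|^2\simeq|\y_0'|^2\simeq\beta^6,\qquad q_0'\simeq2\beta^5 .
\]
So $q=2\beta^5\theta+\OO(\theta^2)$, and integrating the first line of \eqref{scalars} yields
\begin{equation}\label{ztheta}
|\x|^2,\ |\y|^2=\beta+2\beta^6\theta^2+\OO(\theta^3),\qquad
z=\beta^2\theta+\tfrac43\beta^7\theta^3+\OO(\theta^4).
\end{equation}

To return to learning time, define the clock $\theta(\tau)$ by $\dd\theta/\dd\tau=\hat z-z(\theta)$ and $\theta(0)=0$. Then $W(\theta(\tau))$ is the solution of \eqref{flow}. Since $z$ increases with $\theta$, and $|z_0|<\hat z$ with high probability, we have $0\le\theta\le2\hat z\tau$. Thus \eqref{ztheta} gives $\dd\theta/\dd\tau=\hat z-\beta^2\theta+\OO(\tau^3)$, whence
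\begin{equation}\label{clock}
\theta=\frac{\hat z}{\beta^2}\big(1-e^{-\ttau}\big)+\OO(\tau^4)=a+\OO(\tau^4).
\end{equation}
Substituting in \eqref{ztheta} gives $z=\beta^2a+\frac43\beta\hat z^3\ttau^3+\OO(\tau^4)$. This is part (a).

\subsection{Singular values}

Let a bar denote the average over $[0,\theta]$. For $t$ in this interval, $\x(t)-\bar\x=(t-\theta/2)\,\x_0'+\OO(\theta^2)$, and likewise for $\y$. The average of $(t-\theta/2)^2$ is $\theta^2/12$. Since the mean of a product is the product of the means plus the covariance,
\begin{equation}\label{meancov}
\Delta W=\theta\,\overline{\y\x^T}
=\theta\,\bar\y\,\bar\x^T+\frac{\theta^3}{12}\,\y_0'\,(\x_0')^T+\OO(\theta^4).
\end{equation}
The same rule, together with \eqref{ztheta}, gives
\[
|\bar\x|^2=\overline{|\x|^2}-\frac{\theta^2}{12}|\x_0'|^2+\OO(\theta^3)
=\beta+\Big(\frac23-\frac1{12}\Big)\beta^6\theta^2+\OO(\theta^3),
\]
and $|\bar\y|^2$ has the same expansion.

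Because $\x_0^T\x_0'=q_0|\x_0|^2\simeq0$, the component of $\x_0'$ along $\bar\x$ is $\OO(\theta)$. So is the component of $\y_0'$ along $\bar\y$. Removing these components changes \eqref{meancov} by $\OO(\theta^4)$ and makes its two terms a singular value decomposition. Mirsky's inequality $\sum_j(s_j(X)-s_j(Y))^2\le|X-Y|^2$ \cite{mirsky} then gives
\[
s_1=\beta\theta+\frac7{12}\beta^6\theta^3+\OO(\theta^4),\qquad
s_2=\frac1{12}\beta^6\theta^3+\OO(\theta^4),\qquad
\Big(\sum_{j\ge3}s_j^2\Big)^{1/2}=\OO(\theta^4).
\]
With \eqref{clock}, this is part (b).

\subsection{Weight changes}

Differentiating \eqref{vectors} gives $\x''=3q\x'+|\x|^2|\y|^2RR^T\x$ and $\y''=3q\y'+|\x|^2|\y|^2R^TR\y$. Hence
\begin{equation}\label{xy}
\begin{aligned}
\x&=B\big[\m+\beta\theta\,B^T\w+\tfrac12\beta^2\theta^2B^TB\m\big]+\OO(\theta^3),\\
\y&=B^T\big[\w+\beta\theta\,B\m+\tfrac12\beta^2\theta^2BB^T\w\big]+\OO(\theta^3).
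\end{aligned}
\end{equation}
Integrating $\y\x^T$ and using \eqref{clock} gives the formula in part (c). Setting $B=I$ and $\beta=1$ in it gives \eqref{A}.

If the rows and columns of $W$ lie in the span of $\w$ and $\m$, then so do $\x=\m+W\x$ and $\y=\w+W^T\y$. The vector field \eqref{flow} is thus tangent to the linear space of such matrices. For $g=0$ the flow starts in this space and so stays there, which proves \eqref{ranktwo}.

\subsection{Shuffled connectivity}\label{shuffle}

Let $B^s=(I-W_0^s)^{-1}$. Since $\|B^s\|\le K$ with high probability, the Neumann series gives
\[
z^s=\sum_{j=0}^3\w^TB^s(\Delta W B^s)^j\m+\OO(\theta^4).
\]
By \eqref{xy}, $\Delta W$ is, up to $\OO(\theta^4)$, a fixed finite combination of outer products of vectors that do not depend on $\theta$ or $B^s$. Every factor $B^s$ thus stands between two bounded vectors $\bu,\bv$ independent of it. For such vectors $\bu^TB^s\bv\simeq\bu^T\bv$ (Section~\ref{cavity}), so each $B^s$ may be replaced by $I$.

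Now insert \eqref{meancov}. Its second term matters only for $j=1$, where it drops out because $\w^T\y_0'\simeq0$. By \eqref{xy}, \eqref{forms} and \eqref{values},
\[
\w^T\bar\y,\ \bar\x^T\m=1+\tfrac16\beta^4\theta^2+\OO(\theta^3),\qquad
\bar\x^T\bar\y=\beta^3\theta+\OO(\theta^2).
\]
Therefore
\[
z^s=\theta\,(\w^T\bar\y)(\bar\x^T\m)(1+\theta\,\bar\x^T\bar\y)+\OO(\theta^4)
=\theta+\big(\tfrac13\beta^4+\beta^3\big)\theta^3+\OO(\theta^4).
\]
With \eqref{clock}, this is part (d). \qed

\paragraph{Remark}
Part (d) also holds for a uniformly random permutation of the entries of $W_0$, with $\varepsilon_N\to0$ in probability. Arrange those entries in the same rank order as the entries of $W_0^s$. The permutation used is uniform and independent of $(W_0,\m,\w)$. The empirical law of $n\ge3$ independent standard Gaussians has expected squared $2$-Wasserstein distance at most $C(\log\log n)/n$ from the standard Gaussian law \cite{bl}. Taking $n=N^2$, the rearranged matrix has expected squared Frobenius distance $O((\log\log N)/N)$ from $W_0^s$. The resolvents are bounded, so the difference of the two readouts tends to zero in probability.

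\section{Traces}\label{traces}

\subsection{The norm of $B$}\label{norm}

Gordon's inequality (\cite{gordon}; see \cite[Proposition~I.1]{toh}) states the following. Let a square matrix $G$, vectors $\bh,\bk$ and a scalar $\xi$ have independent centered Gaussian entries with a common variance. For continuous $\psi$ and real $t$, with $\bu,\bv$ ranging over unit vectors,
\[
\mathbb P\Big(\min_{\bu}\max_{\bv}\big[\bv^TG\bu+\xi+\psi(\bu,\bv)\big]\ge t\Big)\ \ge\
\mathbb P\Big(\min_{\bu}\max_{\bv}\big[\bv^T\bh+\bk^T\bu+\psi(\bu,\bv)\big]\ge t\Big).
\]
Take $G=-W_0$ and $\psi=\bv^T\bu$. The min-max on the left is $s_{\min}(I-W_0)+\xi$, and $\xi\simeq0$. On the right, $|\bh|\simeq|\bk|\simeq g<1$ and $\bk^T\bh\simeq0$. So with high probability, for every $\bu$, the maximum over $\bv$ is
\[
|\bu+\bh|+\bk^T(\bu+\bh)-\bk^T\bh\ \ge\ (1-|\bk|)(1-|\bh|)-\bk^T\bh\ \simeq\ (1-g)^2 .
\]
Choosing $t=\frac34(1-g)^2$ shows that $\|B\|\le K$ with high probability. The argument applies equally to the network with one neuron deleted.

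\subsection{Self-averaging}

Let $\bu,\bv$ have independent $\mathcal N(0,\sigma^2/N)$ entries, with $\sigma\le1$ and dimension $N$ or $N-1$. Let $M$ be independent of them, with $\|M\|$ bounded with high probability. Given $M$, the forms $\bu^TM\bu$ and $\bu^TM\bv$ have means $\sigma^2\tr M$ and $0$, and variances at most $2\|M\|^2/N$. By Chebyshev's inequality,
\begin{equation}\label{cheb}
\bu^TM\bu\simeq\sigma^2\tr M,\qquad \bu^TM\bv\simeq0 .
\end{equation}
This proves \eqref{forms}.

\subsection{Deleting one neuron}\label{cavity}

Split off the first neuron and invert by blocks:
\begin{equation}\label{block}
W_0=\begin{bmatrix}d&\br^T\\ \bc&\tilde W\end{bmatrix},\qquad
B=\begin{bmatrix}0&0\\0&\tilde B\end{bmatrix}
+\kappa\begin{bmatrix}1\\ \tilde B\bc\end{bmatrix}\begin{bmatrix}1&\br^T\tilde B\end{bmatrix},
\end{equation}
where $\tilde B=(I-\tilde W)^{-1}$ and $\kappa=1/(1-d-\br^T\tilde B\bc)$. The vectors $\br,\bc$ are independent of each other and of $\tilde B$, so \eqref{cheb} applies to them with $\sigma=g$. In particular, $\kappa\simeq1$.

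Let $M$ be a fixed product of factors $B$ and $B^T$, and let $\tilde M$ be the same product formed from $\tilde B$. Then
\begin{equation}\label{close}
M_{11}\simeq\tr M\simeq\tr\tilde M .
\end{equation}
For the first relation, the law of $M$ is invariant under orthogonal conjugation. Hence $M_{11}-\tr M$ has the law of $\w^TM\w/|\w|^2-\tr M\simeq0$. For the second, \eqref{block} shows that $M$ differs from $\tilde M$, padded with zeros, by a matrix of bounded rank and bounded norm.

It remains to read off entries from \eqref{block}, using \eqref{cheb} and \eqref{close}. First, $\tr B\simeq B_{11}=\kappa\simeq1$. Next, with $\be_1$ the first basis vector,
\[
B^T\be_1\simeq\begin{bmatrix}1\\ \tilde B^T\br\end{bmatrix},
\qquad\text{so}\qquad
\tr(BB^T)\simeq|B^T\be_1|^2\simeq1+g^2\tr(BB^T).
\]
Thus $\tr(BB^T)\simeq\beta$. Applying \eqref{block} to this vector gives
\[
BB^T\be_1\simeq\begin{bmatrix}\beta\\ \tilde B\tilde B^T\br+\beta\tilde B\bc\end{bmatrix}.
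\]
Cross terms between $\br$ and $\bc$ are negligible by \eqref{cheb}, so
\begin{align*}
\tr(BBB^T)&\simeq(B^T\be_1)^T(BB^T\be_1)\simeq\beta+g^2\tr(BBB^T),\\
\tr(BB^TBB^T)&\simeq|BB^T\be_1|^2\simeq\beta^2(1+g^2\beta)+g^2\tr(BB^TBB^T).
\end{align*}
Since $1+g^2\beta=\beta$, the solutions are $\beta^2$ and $\beta^4$. This proves \eqref{values}.

Finally, $B_{21}=\kappa(\tilde B\bc)_1\simeq0$, because $(\tilde B\bc)_1$ is centered with variance at most $\|\tilde B\|^2/N$ given $\tilde B$. For bounded vectors $\bu,\bv$ independent of $B$, rotate $\bv$ onto the first axis and $\bu$ into the first coordinate plane. Then $B_{11}\simeq1$ and $B_{21}\simeq0$ give $\bu^TB\bv\simeq\bu^T\bv$, as used in Section~\ref{shuffle}. The proof of Theorem~\ref{thm} is complete. \qed

\section{Bounds for all learning times}

This section proves Proposition~\ref{prop}. Put $n=|\x||\y|$. By \eqref{path} and \eqref{scalars},
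\[
|W'|=n,\qquad z'=n^2,\qquad n'=2qn,\qquad q'\ge0 .
\]
Define $\nu^2=n_0^2-4|q_0|(\hat z-z_0)\simeq\beta^2$, and work on the event that $\hat z-z_0$ and $\nu^2$ are positive, taking $\nu>0$. Follow the path for as long as it exists and $z\le\hat z$. Along it, $\dd(n^2)/\dd z=4q\ge4q_0$, so $n\ge\nu$. Its length $\int\dd z/n$ is therefore at most $(\hat z-z_0)/\nu$, which bounds $|\Delta W|$. Its duration in $\theta$ is at most $(\hat z-z_0)/\nu^2$.

The path could stop short of the target only if $D=\det(I-W)$ approached zero. Now $D'=-D\Tr(R\y\x^T)=-qD$, so $nD^2$ is a positive constant. Since $W$ is bounded and $D$ is a polynomial in $W$, we have $|D'|\le C_1n$. Hence
\[
|(1/D)'|\le C_1n/D^2=C_2n^2=C_2z',
\]
with constants that may depend on $N$ and on the initialization. So $1/D$ stays bounded, and the path reaches $z=\hat z$ at some $\theta^*$.

This value is an equilibrium of the clock equation, so $\theta(\tau)\in[0,\theta^*)$ for all $\tau\ge0$. The exponential bound follows from
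\[
\frac{\dd}{\dd\tau}(\hat z-z)=-n^2(\hat z-z)\le-\nu^2(\hat z-z).
\]
This proves the proposition. \qed

\end{document}
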